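# How Much Directional Noise Does AdamMCMC Need? A First-Order Transition of the Acceptance Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdamMCMC applies a Metropolis–Hastings test to a noisy Adam step and stretches the noise along that step to keep the acceptance rate high. We ask how much of this directional noise $\sigma_\nabla$ is needed. The answer is governed by a feedback: rejections lengthen the Adam step, and longer steps cause more rejections. For small steps and long memory, we determine the long-run distribution of the Adam step. It depends on the loss only through the posterior mean squares of its partial derivatives. As $\sigma_\nabla\to0$, the limiting acceptance rate tends to zero for every loss in our class. If the mean squares agree, the high-dimensional acceptance rate is continuous in the other hyperparameters exactly when $\sigma_\nabla\ge\sigma_*\approx0.375$. Below this universal constant it has exactly one jump.

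## 1 Introduction

Markov chain Monte Carlo (MCMC) methods for Bayesian neural networks increasingly borrow components from the optimizers used to train such networks. AdamMCMC (Bieringer et al., 2023) centers a Gaussian proposal at an Adam update (Kingma and Ba, 2015), adds noise in the update direction, and applies a Metropolis–Hastings (M-H) test. Its authors observe that at low noise the acceptance rate breaks down unless the directional noise and the momentum parameters are large enough. Their theorems concern the invariant distribution of a variant with randomized momenta and do not address this effect.

For a given Adam step the acceptance probability is easy to compute. The step, however, is generated by the chain itself. If the chain moves freely, the gradients in the moving average nearly cancel and the step is short. If it often rejects, the same gradients are counted repeatedly and the step grows. A longer step makes the backward proposal less likely, which causes further rejections. We study where this loop settles.

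Existing results do not cover it. Optimal scaling theory treats proposals without memory, for which the limiting acceptance rate is continuous in the step size (Roberts et al., 1997; Roberts and Rosenthal, 1998). This includes proposals that are deformed along the current gradient (Ludkin and Sherlock, 2023). The standard theory of adaptive MCMC lets the adaptation die out (Andrieu and Moulines, 2006; Laitinen and Vihola, 2024), and in that setting Vihola (2011) examines whether a learned covariance can collapse. Rensmeyer and Niggemann (2024) compute the bias of Adam-type samplers that have no M-H test.

The closest results concern stochastic approximation with a constant step size. Allmeier and Gast (2024) expand the bias when the driving kernel is a fixed smooth function of the iterate. Zhang and Xie (2026) obtain the rescaled stationary law under exogenous Markovian noise. In AdamMCMC the kernel changes on the scale of the fluctuations of the momentum. The noise covariance therefore remains state dependent in the limit, and this produces the transition.

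Our contributions are the following.

- We identify the limiting long-run law of the Adam step, and hence the acceptance rate, for the algorithm with both momenta and without momentum noise. The loss need not be convex (Theorem 1).
- We show that the acceptance rate collapses as the directional noise vanishes. For weak directional noise and coordinates of comparable scale, intermediate acceptance probabilities are exponentially rare in the dimension (Theorem 2).
- For coordinates of equal scale we obtain the complete phase diagram, including the critical directional noise (Theorem 3).

The proof of Theorem 1 uses perturbed test functions (Kushner, 1984) and averaging of occupation measures (Kurtz, 1992). The limit contains a noise-induced drift, as do the small-mass limits of Hottovy et al. (2015). Its bimodality is a noise-induced transition in the sense of Horsthemke and Lefever (1984).

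Section 2 recalls the algorithm and Section 3 states the results. Section 4 discusses tuning and Section 5 concludes. The proofs are in Appendix A.

## 2 The AdamMCMC Algorithm

Let $L:\mathbb R^P\to\mathbb R$ be the empirical loss and $p_\lambda\propto e^{-\lambda L}$ the Gibbs posterior. We write $\varphi_{\mu,\Sigma}$ for the density of $\mathcal N(\mu,\Sigma)$, and $\varphi,\Phi$ for the standard normal density and distribution function.

The chain starts from any fixed $\vartheta^{(0)}$ and $m^{(0)}=0$. With componentwise operations, iteration $k$ computes
$$
m_l^{(k+1)}=\beta_lm_l^{(k)}+(1-\beta_l)\nabla L(\vartheta^{(k)})^l\quad(l=1,2),\qquad
u_k=\gamma\,\frac{m_1^{(k+1)}/(1-\beta_1^{k+1})}{\big(m_2^{(k+1)}/(1-\beta_2^{k+1})\big)^{1/2}+\delta}.
$$
It then draws $\tau\sim\mathcal N(\vartheta^{(k)}-u_k,\Sigma_k)$ with $\Sigma_k=\sigma^2I_P+\sigma_\nabla^2u_ku_k^\top$. The proposal becomes $\vartheta^{(k+1)}$ with probability
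$$
\alpha_k=1\wedge\frac{p_\lambda(\tau)\,\varphi_{\tau-u_k,\Sigma_k}(\vartheta^{(k)})}{p_\lambda(\vartheta^{(k)})\,\varphi_{\vartheta^{(k)}-u_k,\Sigma_k}(\tau)},
$$
and otherwise $\vartheta^{(k+1)}=\vartheta^{(k)}$. The parameters $\lambda,\gamma,\delta,\sigma,\sigma_\nabla$ are positive. This is Algorithm 1 of Bieringer et al. (2023), except that we replace their bounded prior support by a tail condition.

**Assumption A.** The loss is twice continuously differentiable, $|\nabla L(\vartheta)|$ and $(1+|\vartheta|)\|\nabla^2L(\vartheta)\|$ are bounded, and $\liminf_{|\vartheta|\to\infty}\vartheta\cdot\nabla L(\vartheta)/|\vartheta|>0$.

For example, $L$ may be any $C^2$ function that equals $(1+|\vartheta|^2)^{1/2}$ outside a ball.

A *long-run distribution* is a weak limit point of $N^{-1}\sum_{k<N}\operatorname{Law}(\vartheta^{(k)},u_k)$ as $N\to\infty$. A *long-run acceptance rate* is a limit point of $N^{-1}\sum_{k<N}\mathbb E\alpha_k$. Our results hold for all such limit points.

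## 3 Long-Run Acceptance Rate

### 3.1 Accepted Moves for a Given Step

We measure the Adam step in units of the isotropic noise and set
$$
y=u/\sigma,\qquad s=|y|,\qquad \hat y=y/s,\qquad \ell=(1+\sigma_\nabla^2s^2)^{1/2},\qquad r=s/\ell<1/\sigma_\nabla .
$$
The proposal is $\vartheta+\sigma w$ with $w\sim\mathcal N(-y,\Sigma_y)$ and $\Sigma_y=I_P+\sigma_\nabla^2yy^\top$. For a constant loss, the accepted values of $w$ would have the sub-probability density
$$
q_y=\varphi_{-y,\Sigma_y}\wedge\varphi_{y,\Sigma_y}.
$$
Under $q_y$, the coordinate $t=\hat y\cdot w/\ell$ has density $\varphi(|t|+r)$ and the orthogonal coordinates are standard normal. The mass of $q_y$ and its matrix of second moments are therefore
$$
a(s)=2\Phi(-r),\qquad A(y)=a(s)\,(I_P-\hat y\hat y^\top)+a_\parallel(s)\,\hat y\hat y^\top, \tag{1}
$$
where
$$
a_\parallel(s)=\ell^2J(r),\qquad J(r)=2\int_0^\infty t^2\varphi(t+r)\,dt=2(1+r^2)\Phi(-r)-2r\varphi(r).
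$$
We have $a(0)=a_\parallel(0)=1$ and $A(0)=I_P$. Since $r$ is bounded, $A^{-1}$ is bounded and Lipschitz. It is smooth away from the origin, and we set its derivatives at the origin to zero.

### 3.2 Feedback through the Momentum

We fix $L,\lambda,\delta,\sigma_\nabla$ and a constant $c>0$, and consider the regime
$$
\gamma\to0,\qquad \frac\sigma\gamma\to0,\qquad 1-\beta_1=\frac{c\,\sigma^4}{2\gamma^2},\qquad \beta_1\le\beta_2<1. \tag{2}
$$
One example is $\gamma=\sqrt\sigma$ and $\beta_1=\beta_2=1-c\sigma^3/2$. The noise is small compared to the learning rate, and the memory is long compared to the relaxation time $\sigma^{-2}$ of the position. The choice of $\beta_1$ makes the Adam step and the noise comparable in size.

Define
$$
F_i=\int(\partial_iL)^2p_\lambda\,d\vartheta,\qquad d_i=\frac{\sqrt c}{\lambda(\sqrt{F_i}+\delta)},\qquad D=\operatorname{diag}(d_1,\dots,d_P).
$$

**Theorem 1.** *Under Assumption A, long-run distributions exist. In the regime (2), the long-run distribution of $(\vartheta,u/\sigma)$ converges weakly to $p_\lambda\otimes\nu$, where $\nu$ is the unique probability measure satisfying*
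$$
\int\Big(\operatorname{div}\big(DA(y)^{-1}D\nabla f(y)\big)-y\cdot\nabla f(y)\Big)\,\nu(dy)=0\qquad\text{for all }f\in C_c^\infty(\mathbb R^P). \tag{3}
$$
*This measure has finite fourth moments and no atom at $0$. The long-run acceptance rate converges to*
$$
\bar\alpha=\int a(|y|)\,\nu(dy).
$$

The inverse in (3) expresses the feedback: the less the position moves, the more the momentum fluctuates. With $A\equiv I_P$ the solution would be $\mathcal N(0,D^2)$, and the mean of $|u|^2/\sigma^2$ would be
$$
\chi:=\operatorname{tr}D^2=\frac{2(1-\beta_1)\gamma^2}{\lambda^2\sigma^4}\sum_{i=1}^P\frac1{(\sqrt{F_i}+\delta)^2}. \tag{4}
$$
We call $\chi$ the *load*.

### 3.3 Weak Directional Noise

Without feedback, a small load would guarantee a high acceptance rate for every $\sigma_\nabla$. With feedback, no positive load is small enough.

**Theorem 2.** *(i) We always have $\bar\alpha\ge2\Phi(-1/\sigma_\nabla)$. With all other quantities fixed, $\bar\alpha\to1$ as $c\to0$. In contrast, for every fixed $c>0$, we have $\bar\alpha\to0$ as $\sigma_\nabla\to0$.*

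*(ii) For all $\Theta\ge1$ and $\eta\in(0,1/2)$ there is $\sigma_0>0$ such that*
$$
\nu\big(\eta\le a(|y|)\le1-\eta\big)\le\Theta^2e^{-P}
$$
*for all $\sigma_\nabla\le\sigma_0$, all $P$, and all $D$ with $\max_id_i\le\Theta\min_id_i$.*

The bound in (ii) is uniform in the load. In high dimension, the chain spends almost all of its time either accepting nearly every proposal or rejecting nearly every proposal.

### 3.4 The Critical Directional Noise

Now suppose that $F_1=\dots=F_P$. This holds, for instance, if $L$ is invariant under cyclic shifts of the coordinates. Put
$$
H(s)=\int_0^st\,a_\parallel(t)\,dt,\qquad V_\chi(s)=\frac{H(s)}\chi-\log s,
$$
and define
$$
\sigma_*^2=\max_{r>0}\Lambda(r),\qquad \Lambda(r)=\frac{2\varphi(r)}{r\,\Phi(-r)}-2-\frac1{r^2}. \tag{5}
$$
We prove that $0<\sigma_*^2\le2/\sqrt3-1$, so that $\sigma_*<0.394$. Evaluating (5) numerically gives $\sigma_*\approx0.375$, attained at $r\approx1.51$.

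**Theorem 3.** *Let $D^2=(\chi/P)I_P$. Then $\nu$ has a density proportional to $\exp(-PH(|y|)/\chi)$. If $V_\chi$ has a unique global minimizer $s(\chi)$, then*
$$
\bar\alpha\to\alpha_\infty(\chi):=a(s(\chi))\qquad\text{as }P\to\infty.
$$

*(i) If $\sigma_\nabla\ge\sigma_*$, the minimizer is unique for every $\chi$, and $\alpha_\infty$ is a continuous decreasing bijection from $(0,\infty)$ onto $(2\Phi(-1/\sigma_\nabla),1)$.*

*(ii) If $\sigma_\nabla<\sigma_*$, the minimizer is unique except at exactly one load $\chi_*$. The function $\alpha_\infty$ is continuous and decreasing on either side of $\chi_*$ and jumps downward there. It omits every value $2\Phi(-r)$ with $\Lambda(r)\ge\sigma_\nabla^2$.*

*(iii) As $\sigma_\nabla\to0$, we have $\chi_*/(2\sigma_\nabla^2)\to1$, while $\alpha_\infty(\chi_*-)\to1$ and $\alpha_\infty(\chi_*+)\to0$.*

By Theorem 1, the limiting law of the position is the Gibbs posterior on both sides of the jump. The transition concerns how often the chain moves.

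## 4 Consequences for Tuning

In the setting of Theorem 3, at small load the chain is on the branch with high acceptance when, to leading order,
$$
\sigma_\nabla^2>\frac\chi2=\frac{P\,(1-\beta_1)\gamma^2}{\lambda^2\sigma^4(\sqrt{F_1}+\delta)^2}.
$$
Near this threshold $s^2\approx2\sigma_\nabla^2$ on that branch. The proposal variance along the Adam step is then only about $1+2\sigma_\nabla^4$ times the variance in other directions. The directional noise is thus almost invisible in typical proposals. It matters because it reduces the long-run weight of the jammed states, in which the Adam step is long.

Part (ii) also affects tuning toward a prescribed acceptance rate. The classical target $0.234$ is approximately $2\Phi(-1.19)$, and numerically $\Lambda(1.19)\approx0.116>1/9$. For $\sigma_\nabla\le1/3$, the function $\alpha_\infty$ therefore skips this target. Any choice $\sigma_\nabla\ge0.394$ removes the jump.

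According to (4), the load increases when $\sigma$ or $\beta_1$ decreases. This agrees qualitatively with the breakdown that Bieringer et al. (2023) report at low noise, low momentum and low directional noise. Their experiments use minibatches and $\beta_1=0.99$, so we do not claim to predict their numerical thresholds.

## 5 Conclusion

The acceptance rate of AdamMCMC is determined by a feedback between rejections and momentum. We have described this feedback by one stationary equation and solved it for coordinates of equal scale. Directional noise prevents a collapse of the acceptance rate, and at $\sigma_*$ it turns a jump into a continuous decline.

The limits are iterated: first the length of the run, then the regime (2), and finally $P\to\infty$ or $\sigma_\nabla\to0$. Joint limits, minibatch losses and the time needed to pass between the two phases are not treated here.

## A Proofs

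We use the following uniqueness theorem (Bogachev et al., 2015, Section 4.1; Bogachev and Shaposhnikov, 2021).

**(U)** *Let $\mathcal Gf=\operatorname{tr}(M\nabla^2f)+b\cdot\nabla f$, where $M$ is locally Lipschitz, symmetric and pointwise positive definite, and $b$ is measurable and locally bounded. Suppose a probability measure $\mu$ satisfies $\int\mathcal Gf\,d\mu=0$ for all $f\in C_c^\infty(\mathbb R^P)$ and integrates $\|M\|+|b|$. Then $\mu$ is the only probability solution of this equation.*

### A.1 Proof of Theorem 1

Replacing $(L,\delta)$ by $(\lambda L,\lambda\delta)$, we may assume $\lambda=1$. Adding a constant, we may assume $L\ge4$. Write $g=\nabla L$, $W=e^{L/2}$ and $\langle x\rangle=1+|x|$. By Assumption A, $L(x)\asymp\langle x\rangle$ and $|g|$ is bounded away from zero outside a ball.

Constants may depend on $L,P,\delta,\sigma_\nabla$ and $c$. Set
$$
\kappa=\sigma/\gamma,\qquad\varepsilon=1-\beta_1,\qquad\varepsilon_2=1-\beta_2,\qquad h=\varepsilon/\kappa .
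$$
We take $\gamma,\kappa\le1$. Then (2) gives
$$
\varepsilon_2\le\varepsilon=\kappa h,\qquad h=\tfrac c2\kappa\sigma^2,\qquad h^2=\tfrac c2\varepsilon\sigma^2,\qquad h\sigma=\varepsilon\gamma . \tag{6}
$$
The argument has five steps.

*Step 1: One transition.* Fix $x$ and $y$ with $\sigma\langle y\rangle\le C$. This covers all steps of the algorithm, since $|u_k|\le\gamma\sup|g|/\delta$. Let $x'=x+\Delta$ be the outcome of the M-H step with $u=\sigma y$. We claim that
$$
\mathbb P(\text{accept})=a(|y|)+O(\sigma\langle y\rangle),\qquad \mathbb E|\Delta|^j=O(\sigma^j\langle y\rangle^j)\quad(j\le3), \tag{7}
$$
$$
\mathbb E\Delta=-\tfrac{\sigma^2}2A(y)g(x)+O(\sigma^3\langle y\rangle^3),\qquad \mathbb E\Delta\Delta^\top=\sigma^2A(y)+O(\sigma^3\langle y\rangle^3), \tag{8}
$$
$$
\frac{\mathbb EW(x')}{W(x)}-1\le\sigma^2\Big(\frac{C\langle y\rangle^2}{\langle x\rangle}-\frac{|g(x)|^2}C\Big). \tag{9}
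$$

Write $L(x+\sigma w)-L(x)=t+\xi$ with $t=\sigma g(x)\cdot w$. Assumption A and the inequality $\langle x\rangle\le\langle x+w\rangle\langle w\rangle$ give
$$
|t|+|\xi|\le C\sigma|w|,\qquad|\xi|\le C\sigma^2|w|^2(1+\sigma|w|)/\langle x\rangle .
$$
The accepted values of $w$ have density $q=\varphi_{-y,\Sigma_y}\wedge e^{-t-\xi}\varphi_{y,\Sigma_y}$. The function
$$
\tilde q=e^{t/2}\varphi_{-y,\Sigma_y}\wedge e^{-t/2}\varphi_{y,\Sigma_y}
$$
is even in $w$, and
$$
\big|\log\big(q/(e^{-t/2}\tilde q)\big)\big|\le|\xi|,\qquad|\log(\tilde q/q_y)|\le|t|/2 .
$$
Moreover, $q_y\le\varphi_{-y,\Sigma_y}$ implies $\int|w|^je^{C\sigma|w|}q_y\,dw=O(\langle y\rangle^j)$. Comparing $q$ with $q_y$ proves (7) and the second part of (8). For the first part, evenness gives
$$
\mathbb E\Delta=-\sigma\int w\sinh(t/2)\,\tilde q\,dw+O(\sigma^3\langle y\rangle^3)=-\frac\sigma2\int w\,t\,q_y\,dw+O(\sigma^3\langle y\rangle^3).
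$$
Similarly, the left side of (9) equals
$$
\int\big(e^{(t+\xi)/2}-1\big)q\,dw=\int\big(1-\cosh(t/2)\big)\tilde q\,dw+O\Big(\frac{\sigma^2\langle y\rangle^2}{\langle x\rangle}\Big).
$$
The last integral is at most $-\frac18\int t^2e^{-|t|/2}q_y\,dw$. Under $q_y$, the density of $\Sigma_y^{-1/2}w$ is bounded below on the unit ball, because $r<1/\sigma_\nabla$. On that ball $|t|\le C$. Hence
$$
\int t^2e^{-|t|/2}q_y\,dw\ge\sigma^2g^\top\Sigma_yg/C\ge\sigma^2|g|^2/C,
$$
which proves (9).

*Step 2: Reduction to a stationary chain.* The momenta remain in the compact set
$$
|m_1|\le\sup|g|,\qquad0\le m_{2,i}\le\sup|g|^2,\qquad\varepsilon_2m_{1,i}^2\le\varepsilon m_{2,i}. \tag{10}
$$
The last inequality is preserved because $(\beta_1m_{1,i}+\varepsilon g_i)^2\le\beta_1m_{1,i}^2+\varepsilon g_i^2$ and $\beta_1\le\beta_2$.

For fixed hyperparameters $y$ is bounded, so (9) is a geometric drift condition and $\sup_k\mathbb EW(\vartheta^{(k)})<\infty$. The averaged laws of $(\vartheta^{(k)},m^{(k+1)})$ are therefore tight, and their limit points integrate $W$.

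As $k\to\infty$, the step $u_k$ converges to $\gamma m_1/(\sqrt{m_2}+\delta)$ uniformly on (10). By the formula for $q$, the transition kernels converge uniformly in total variation to a Feller kernel. The Krylov–Bogolyubov argument shows that all limit points are invariant for this kernel. Every long-run distribution and every long-run acceptance rate arises from such a limit point.

From now on, $\mathbb E$ refers to the corresponding stationary chain and primes denote its next state. We use the variables
$$
x=\vartheta,\qquad z=m_1/\kappa,\qquad v=m_2,\qquad y=S(v)z,\qquad S(v)=\operatorname{diag}\big((\sqrt{v_i}+\delta)^{-1}\big).
$$
The diagonal entries of $S$ are bounded above and away from zero, and
$$
z'=\beta_1z+hg(x'),\qquad v'=v+\varepsilon_2\big(g(x')^2-v\big).
$$
By (10), $|z_i|\,|S_{ii}(v')-S_{ii}(v)|\le C\sqrt{\varepsilon\varepsilon_2}/\kappa\le Ch$. Consequently,
$$
|z'-z|+|v'-v|+|y'-y|\le Ch. \tag{11}
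$$

For any bounded vector field $b=b(z,v)$, stationarity gives
$$
0=\mathbb E[x'\cdot b'-x\cdot b]=\mathbb E[\Delta\cdot b]+\mathbb E[x'\cdot(b'-b)].
$$
Inserting (8) and using (6), we obtain
$$
\frac1\kappa\mathbb E\big[g(x)\cdot A(y)b\big]=c\,\mathbb E\Big[x'\cdot\frac{b'-b}h\Big]+O\big(\gamma\,\mathbb E[\langle y\rangle^3|b|]\big). \tag{12}
$$

*Step 3: Uniform moment bounds.* Since $(\log w)^3$ is concave for $w\ge e^2$,
$$
L(x')^3-L(x)^3\le6L(x)^2\big(W(x')/W(x)-1\big).
$$
The left side has mean zero. By (9), $\mathbb E\langle x\rangle^2\le C\,\mathbb E[\langle x\rangle\langle y\rangle^2]$, and the Cauchy–Schwarz inequality yields
$$
\mathbb E\langle x\rangle^2\le C\,\mathbb E\langle y\rangle^4. \tag{13}
$$

Next let $Q=z\cdot y\asymp|y|^2$. This is the kinetic term of the Lyapunov function for Adam used by Barakat and Bianchi (2021). From $v'\ge\beta_1v$ we get $S(v')\le\beta_1^{-1/2}S(v)$, so
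$$
0\le Q'\le\beta_1^{3/2}Q+2\beta_1^{1/2}h\,y\cdot g(x')+Ch^2 .
$$
Squaring and using $|g(x')-g(x)|\le C|\Delta|$ gives
$$
Q'^2\le(1-\varepsilon)Q^2+4\beta_1^2h\,Q\,y\cdot g(x)+Ch\langle y\rangle^3|\Delta|+Ch^2\langle y\rangle^2 .
$$
We take expectations and divide by $\varepsilon$. By (6) and (7),
$$
\mathbb EQ^2\le\frac4\kappa\big|\mathbb E[Q\,y\cdot g(x)]\big|+C\gamma\,\mathbb E\langle y\rangle^4 .
$$

Apply (12) to $b=(z\cdot y)\,y/a_\parallel(|y|)$, which satisfies $A(y)b=Qy$. We have $a_\parallel(s)\asymp\langle s\rangle^2$ and $|a_\parallel'(s)|\le C\langle s\rangle$. Hence $|b|\le C\langle y\rangle$, and the gradient of $b$ as a function of $(z,y)$ is bounded wherever $|z|\le C\langle y\rangle$. By (11), $|b'-b|\le Ch$. It follows that
$$
\mathbb E\langle y\rangle^4\le C\,\mathbb E\langle x\rangle+C\gamma\,\mathbb E\langle y\rangle^4 .
$$
For small $\gamma$ the last term can be absorbed. Together with (13), this proves
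$$
\mathbb E\langle x\rangle^2+\mathbb E\langle y\rangle^4\le C. \tag{14}
$$
The laws of $(x,z,v)$ are thus tight in the regime (2). Let $\mu$ be the limit along a subsequence. By (7), $(x',z,v)$ has the same limit.

*Step 4: The position and the second momentum.* Let $f\in C_c^\infty(\mathbb R^P)$ and let $\zeta(z,v)$ be bounded and Lipschitz. Stationarity and (11) give
$$
\mathbb E[(f(x')-f(x))\zeta]=O(h)=o(\sigma^2).
$$
A Taylor expansion with (7), (8) and (14) then shows that
$$
\int\zeta\,\big(\operatorname{tr}(A(y)\nabla^2f(x))-g(x)\cdot A(y)\nabla f(x)\big)\,d\mu=0 .
$$
Let $f$ run through a countable dense family. For almost every $(z,v)$, the conditional law of $x$ solves the stationary equation of the Langevin diffusion with constant matrix $A(y)$. The Gibbs posterior solves it as well. By (U), $\mu=p_\lambda\otimes\tilde\mu$, where $\tilde\mu$ is a law of $(z,v)$.

With $F=(F_1,\dots,F_P)$, stationarity of $|v-F|^2$ gives
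$$
\mathbb E\big[(v-F)\cdot(g(x')^2-v)\big]=O(\varepsilon_2).
$$
In the limit this reads $\int|v-F|^2d\tilde\mu=0$. Hence $v=F$ almost surely under $\tilde\mu$. Every $F_i$ is positive, because $L$ grows in every direction.

*Step 5: The first momentum.* Let $f\in C_c^\infty(\mathbb R^P)$, and let $\omega\in C_c^\infty((0,\infty)^P)$ equal one near $F$. We expand the increment of $f(z)\omega(v)$, take expectations and divide by $\varepsilon$. By (6), (7), (11) and (14),
$$
\frac1\kappa\mathbb E\big[\omega(v)\,g(x)\cdot\nabla f(z)\big]=\mathbb E\big[\omega(v)\,z\cdot\nabla f(z)\big]+O\big(\gamma+\sigma^2+\mathbb E|\nabla\omega(v)|\big).
$$
The right side converges to $\int z\cdot\nabla f\,d\tilde\mu$.

We evaluate the left side by (12) with
$$
b(z,v)=\omega(v)\,A(S(v)z)^{-1}\nabla f(z).
$$
This field is Lipschitz and has compact support. Therefore
$$
\frac{b'-b}h=\frac{b(z+hg(x'),v)-b(z,v)}h+O(\kappa).
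$$
The quotient on the right is bounded. It converges to $\sum_ig_i(x')\partial_{z_i}b$ locally uniformly on $\{z\ne0\}$. If $\nabla f(0)=0$, then $\nabla_zb$ is also continuous at $z=0$, and the convergence is locally uniform everywhere.

By (14), $|x'|$ is uniformly integrable. Integration by parts gives $\int x_jg_i(x)p_\lambda(x)\,dx=\mathbf 1_{i=j}$. Since $\mu$ is a product measure, we conclude that
$$
\int\Big(c\operatorname{div}_z\big(A(S(F)z)^{-1}\nabla f(z)\big)-z\cdot\nabla f(z)\Big)\,d\tilde\mu=0, \tag{15}
$$
provided that $\nabla f(0)=0$ or $\tilde\mu(z=0)=0$.

To exclude an atom, choose $f$ equal to $|z|^2$ near zero and apply (15) to $\eta^2f(z/\eta)$. The integrands are uniformly bounded and converge to $2cP\,\mathbf 1_{z=0}$ as $\eta\to0$. Thus $\tilde\mu(z=0)=0$, and (15) holds for all $f$.

The substitution $y=S(F)z$ turns (15) into (3), because $D=\sqrt c\,S(F)$. By (14), the solution has finite fourth moments. The coefficients of (3) grow at most linearly, so (U) gives uniqueness. All subsequential limits therefore agree. Convergence of the acceptance rate follows from (7) and (14). ∎

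### A.2 Proof of Theorem 2

The lower bound on $\bar\alpha$ follows from $r<1/\sigma_\nabla$. Applying (3) to truncations of $|y|^2/2$ gives
$$
\int|y|^2d\nu=\int\operatorname{div}(DA^{-1}Dy)\,d\nu\le Cc\int\langle y\rangle\,d\nu,
$$
with $C$ independent of $c$. Hence $\nu$ concentrates at zero and $\bar\alpha\to1$ as $c\to0$.

For the remaining claims, put
$$
G(s)=s^2a_\parallel(s)=sH'(s),\qquad\rho(s)=a_\parallel(s)/a(s).
$$

*Step 1: The coefficients for small $\sigma_\nabla$.* The functions $a$ and $a_\parallel$ are smooth in $(s,\sigma_\nabla)\in[0,\infty)^2$. Set $\sigma_\nabla=0$ for the moment, and let $T$ have density proportional to $e^{-st-t^2/2}$ on $(0,\infty)$. Then $\rho=\mathbb ET^2=1-s\,\mathbb ET$, so
$$
\rho'=-\operatorname{Cov}(T,T^2)<0,\qquad\frac{2(1-\rho)}s+\rho'=\mathbb ET+s\operatorname{Var}T>0 .
$$
Furthermore,
$$
H(\infty)=2\int_0^\infty\varphi(t)\int_0^ts(t-s)^2\,ds\,dt=\frac16\int_0^\infty t^4\varphi(t)\,dt=\frac14. \tag{16}
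$$
Since $\rho(0)=1$ for every $\sigma_\nabla$, the function $(1-\rho)/s$ is jointly continuous up to $s=0$. By compactness, for each $R$ and all sufficiently small $\sigma_\nabla$,
$$
0<\rho\le1\quad\text{and}\quad0\le2(1-\rho)+s\rho'\le2\quad\text{on }[0,R],\qquad H(R)\le\tfrac12. \tag{17}
$$

*Step 2: The radial law.* For $\psi\in C_c^\infty(\mathbb R)$, there is a radial $f\in C_c^\infty(\mathbb R^P)$ with $\nabla f=\psi(\log s)\,a_\parallel(s)\,y$. With $e_j=\hat y^\top D^j\hat y$, formula (1) gives
$$
DA^{-1}D\nabla f=\psi(\log s)\big(\rho D^2y+(1-\rho)e_1Dy\big).
$$
Hence (3) becomes
$$
\int\big(\psi'(\log s)\,\Gamma+\psi(\log s)\,(B-G)\big)\,d\nu=0,
$$
where
$$
\Gamma=e_1^2+\rho\,(e_2-e_1^2)>0,\qquad
B=\rho\operatorname{tr}D^2+(1-\rho)\,e_1\operatorname{tr}D+\big(2(1-\rho)+s\rho'\big)(e_2-e_1^2).
$$
Let $p$ be the image of the measure $\Gamma\,d\nu$ under $t=\log|y|$. The identity says that $p'=\Xi p$ in the sense of distributions, where $\Xi(t)$ is the conditional mean of $(B-G)/\Gamma$ under $\Gamma\,d\nu$. The function $\Xi$ is locally bounded, so $p$ has a density proportional to $\exp(\int_0^t\Xi)$.

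Write $d_-=\min_id_i$ and $d_+=\max_id_i$, and suppose $d_+\le\Theta d_-$. For $s\le R$, (17) implies
$$
d_-^2\le\Gamma\le d_+^2,\qquad Pd_-^2\le B\le(P+2)d_+^2.
$$
Since $\chi/(P\Theta^2)\le d_-^2\le d_+^2\le\Theta^2\chi/P$, we get
$$
\frac1{\Theta^2}-\frac{\Theta^2G(e^t)}\chi\le\frac{\Xi(t)}P\le3\Theta^2-\frac{G(e^t)}{\Theta^2\chi}\qquad(t\le\log R). \tag{18}
$$

*Step 3: Collapse.* Let $0<s_2<R$. For $t\le\log s_2$, compare $p(t)$ with $p(t+\log(R/s_2))$. We use the lower bound in (18) and $\int_{-\infty}^{\log R}G(e^t)\,dt=H(R)\le1/2$. Integrating over $t$ and recalling that $\nu(\{0\})=0$, we find
$$
\nu(|y|\le s_2)\le\Theta^2\exp\Big(P\Big(\frac{\Theta^2}{2\chi}-\frac{\log(R/s_2)}{\Theta^2}\Big)\Big). \tag{19}
$$
For fixed $D$, take $\Theta=d_+/d_-$ and note that $\bar\alpha\le\nu(|y|\le s_2)+a(s_2)$. Letting $\sigma_\nabla\to0$, then $R\to\infty$, and then $s_2\to\infty$ completes the proof of (i).

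*Step 4: Intermediate acceptance probabilities.* Choose $0<s_1<s_2$ with $2\Phi(-s_1)>1-\eta$ and $2\Phi(-s_2)<\eta$. For small $\sigma_\nabla$, the event in (ii) is contained in $\{s_1\le|y|\le s_2\}$.

Let $G_0>0$ be a lower bound for $G$ on $[s_1/e,s_2]$ that holds for all $\sigma_\nabla\le1$, and set
$$
\chi_0=\frac{G_0}{\Theta^2(3\Theta^2+1)}.
$$
Choose $R$ with $\log(R/s_2)\ge\Theta^2\big(1+\Theta^2/(2\chi_0)\big)$, and take $\sigma_\nabla$ so small that (17) holds. These choices depend only on $\Theta$ and $\eta$.

If $\chi\ge\chi_0$, the claim follows from (19). If $\chi<\chi_0$, then (18) gives $\Xi\le-P$ on $[\log s_1-1,\log s_2]$. Thus $p(t)\le e^{-P}p(t-1)$ on $[\log s_1,\log s_2]$, and integration yields $\nu(s_1\le|y|\le s_2)\le\Theta^2e^{-P}$. ∎

### A.3 Proof of Theorem 3

We abbreviate $\varsigma=\sigma_\nabla$ and keep the notation $G(s)=s^2a_\parallel(s)$.

*Step 1: The density.* The function $\pi(y)=\exp(-PH(|y|)/\chi)$ is integrable and satisfies $\frac\chi PA^{-1}\nabla\pi=-y\pi$. Integration by parts shows that its normalization solves (3), so it is the density of $\nu$.

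The variable $t=\log|y|$ then has density proportional to $\exp(-PV_\chi(e^t))$. The function $V_\chi(e^t)$ is continuous and grows at least linearly as $|t|\to\infty$. By Laplace's method, $|y|$ concentrates at the global minimizers of $V_\chi$ as $P\to\infty$. This proves the convergence of $\bar\alpha$. Since $sV_\chi'(s)=G(s)/\chi-1$, it remains to study $G$.

*Step 2: The shape of $G$.* The map $s\mapsto r$ is an increasing bijection from $(0,\infty)$ onto $(0,1/\varsigma)$. In this variable,
$$
G=\frac{r^2J(r)}{(1-\varsigma^2r^2)^2},
$$
which tends to $0$ and $\infty$ at the two endpoints. Using $J'(r)=4r\Phi(-r)-4\varphi(r)$, we obtain
$$
\frac{dG}{dr}=\frac{4rN(r)}{(1-\varsigma^2r^2)^3},\qquad N(r)=\big(1+(2+\varsigma^2)r^2\big)\Phi(-r)-2r\varphi(r).
$$
The function $N$ can also be written as
$$
N(r)=r^2\Phi(-r)\big(\varsigma^2-\Lambda(r)\big)=J(r)+(\varsigma^2r^2-1)\Phi(-r). \tag{20}
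$$
In particular, $N(0)=1/2$ and $N>0$ on $[1/\varsigma,\infty)$. We have $\Lambda(r)\to-\infty$ as $r\to0$ and $\Lambda(r)\sim r^{-2}$ as $r\to\infty$. The maximum in (5) is therefore attained and positive.

For $n(r)=N(r)/(1+(2+\varsigma^2)r^2)$, differentiation gives
$$
n'(r)=-\varphi(r)\,\frac{3-2r^2+\varsigma^2(2+\varsigma^2)r^4}{(1+(2+\varsigma^2)r^2)^2}.
$$
This derivative has at most two positive zeros. Since $n(\infty)=0$, Rolle's theorem shows that $N$ has at most two positive zeros. If $\varsigma^2(2+\varsigma^2)\ge1/3$, then $n$ is decreasing and hence positive. By (20), this proves $\sigma_*^2\le2/\sqrt3-1$.

*Step 3: Parts (i) and (ii).* If $\varsigma\ge\sigma_*$, then $N\ge0$ with finitely many zeros. Thus $G$ is an increasing bijection of $(0,\infty)$ and $s(\chi)=G^{-1}(\chi)$, which proves (i).

If $\varsigma<\sigma_*$, then $N$ is negative on exactly one interval. There are thus $s_a<s_b$ such that $G$ increases on $(0,s_a]$, decreases on $[s_a,s_b]$ and increases on $[s_b,\infty)$.

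For $\chi\notin(G(s_b),G(s_a))$, the function $G-\chi$ changes sign once and the minimizer is unique. For $\chi\in[G(s_b),G(s_a)]$, let $s_-\le s_a$ and $s_+\ge s_b$ be the solutions of $G=\chi$ on the two increasing branches. They are the only candidates for a global minimizer, and
$$
\chi\big(V_\chi(s_+)-V_\chi(s_-)\big)=\int_{s_-}^{s_+}\big(G(s)-\chi\big)\frac{ds}s .
$$
This expression is positive at $\chi=G(s_b)$ and negative at $\chi=G(s_a)$. In between, its derivative in $\chi$ is $-\log(s_+/s_-)<0$. It therefore has exactly one zero $\chi_*$, which is Maxwell's equal-area rule in the variable $\log s$.

The minimizer lies in $(0,s_a)$ for $\chi<\chi_*$ and in $(s_b,\infty)$ for $\chi>\chi_*$. On each branch it is continuous and increasing in $\chi$. By (20), $[s_a,s_b]$ corresponds to $\{r:\Lambda(r)\ge\varsigma^2\}$. Since $a$ is strictly decreasing, (ii) follows.

*Step 4: Part (iii).* Let $\chi=b\varsigma^2$ with fixed $b>0$, and let $\varsigma\to0$. Constants in this step do not depend on $\varsigma$. The definition of $J$ gives $J(r)\le e^{-r^2/2}$, and $J(r)\sim4\varphi(r)/r^3$ as $r\to\infty$. We consider three ranges.

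- For $s\le\varsigma^{-1}$, we have $\ell^2\le2$ and $a_\parallel(s)\le2e^{-s^2/4}$. Dominated convergence and (16) give $H(\varsigma^{-1})\to1/4$.
- For $\varsigma^{-1}\le s\le\varsigma^{-2}$, we have $G(s)\le2\varsigma^{-6}e^{-1/(4\varsigma^2)}$. Hence also $H(\varsigma^{-2})\to1/4$.
- For $s\ge\varsigma^{-2}$, we have $\varsigma^{-2}-1\le r^2\le\varsigma^{-2}$. Hence $G(s)\asymp\varsigma^2s^4J(1/\varsigma)$.

For small $\varsigma$, we have $G(1)\ge J(1)>\chi>G(\varsigma^{-2})$. Both candidates therefore exist, with $s_-<1$ and $s_+>\varsigma^{-2}$. On $[0,1]$ we have $a_\parallel\asymp1$, so $s_-\asymp\sqrt\chi$ and $\chi V_\chi(s_-)\to0$.

The estimate in the third range gives
$$
\log s_+=\frac{1+o(1)}{8\varsigma^2},\qquad H(s_+)-H(\varsigma^{-2})\le C\,G(s_+)=C\chi\to0 .
$$
Consequently,
$$
\chi\big(V_\chi(s_+)-V_\chi(s_-)\big)\to\frac14-\frac b8 .
$$
For small $\varsigma$, it follows that $\chi_*>b\varsigma^2$ if $b<2$ and $\chi_*<b\varsigma^2$ if $b>2$. Thus $\chi_*\sim2\varsigma^2$. At $\chi_*$ we have $s_-\to0$ and $s_+>\varsigma^{-2}$, so $a(s_-)\to1$ and $a(s_+)\to0$. ∎
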